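# Polyhedral Capacity and First Order Uniform Approximation of Optimal Trajectories in Infinite Horizon Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted infinite horizon control problems with linear dynamics, a smooth strongly convex state cost, a linear control cost and no state constraints. The control ranges over a polytope, and the growth rate of the system is less than half the interest rate. We prove that on each compact time interval the optimal trajectory is Lipschitz in the uniform norm under perturbations of the marginal state cost, and that Euler's method approximates it uniformly to first order. Nothing is assumed about the switching structure of the optimal control. It follows that one convex program with $O(1/\delta)$ stages yields a trajectory within $\delta$ of the optimum on a prescribed interval. For multi-product production control with quadratic inventory cost, this order is best possible, and we also prove a converse. Among all compact convex capacity sets, the polytopes are *exactly* those for which the optimal plan is Lipschitz in cumulative demand in the uniform norm. They are also exactly those for which samples of a Lipschitz demand at spacing $h$ always determine the plan to within $O(h)$.

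**Keywords:** infinite horizon optimization, continuous time optimization, policy convergence, singular control, production control

**AMS subject classification:** primary 49M25; secondary 49K40, 90B30

## 1. Introduction

Consider the optimal control problem

$$\min\int_0^\infty e^{-\rho t}\big[\ell(t,x(t))+\langle g(t),\lambda(t)\rangle\big]dt,\qquad x'=A(t)x+B\lambda,\quad x(0)=0,\quad \lambda(t)\in\Delta, \tag{P}$$

where $\Delta$ is the unit simplex and $\ell(t,\cdot)$ is smooth and strongly convex. Any control that enters linearly and is confined to a polytope can be written as $B\lambda$. In production control, the columns of $B$ are the output rates of the operating modes of a facility, $\lambda$ divides time among the modes, and $x$ is cumulative production.

Schochetman and Smith [13] asked for a finite procedure that finds an optimal strategy of an infinite dimensional problem to within $\delta$, uniformly on a given compact set. They gave one for problems with a unique optimum, nested approximations and known bounds on the value error. Their termination proof is by compactness and does not bound the work. In their continuous time example, moreover, each subproblem is still infinite dimensional. This leaves open how large a *finite* model must be for its solution to have a prescribed uniform accuracy.

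The obstacle is that $(P)$ is linear in the control. An optimal control can have singular arcs and infinitely many switches. Strong convexity gives mean square estimates for the trajectory, but for a Lipschitz function a mean square error $\varepsilon$ implies only a uniform error of order $\varepsilon^{2/3}$. We show that no such loss occurs when the control set is a polytope. In the quadratic production model, first order accuracy fails for every other compact convex control set.

The first order estimates that we know for control-affine problems rest on structural hypotheses. These are a bang-bang solution with a growth condition on the switching function (Alt et al. [1], Osmolovskii and Veliov [11]), or a prescribed sequence of bang and singular arcs (Felgenhauer [6]). Those papers also estimate the control, which we do not. The exponent $2/3$ is familiar from state constrained problems that are coercive in the control (Dontchev and Hager [3,4]), where Bonnans and Festa [2] obtain order one under further hypotheses. For scalar least squares problems with a sign constraint on a derivative, Lebair and Shen [9] prove uniform Lipschitz bounds using Shadrin's theorem [14]. Here the state is a vector, and the edge directions of the polytope may be linearly dependent.

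The closest precedent for the role of polytopes is the Lipschitz continuity of the Skorokhod map on a polyhedron (Dupuis and Ishii [5], Krejčí and Vladimirov [8]). That map is causal, whereas an optimal trajectory anticipates the future. We borrow from [5] the idea of a norm adapted to a finite family of projections. We build the norm from the finite length theorem for products of projections (Güntürk and Thao [7]; see also Meshulam [10]).

Section 2 states the assumptions. Section 3 proves our main tool, a maximum principle for the difference of two extremals. Section 4 converts it into a uniform error bound for any approximate solution of the optimality conditions. Section 5 treats Euler's method and gives the finite algorithm. Section 6 characterizes polytopes in the production model and shows that the algorithm has optimal order there.

## 2. Problem formulation and optimality conditions

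Let $u_1,\dots,u_J\in\mathbb R^n$ be the columns of $B$. Controls are measurable, $|\cdot|$ is the Euclidean norm, and $\nabla$ acts on the state variable.

**Assumptions.** There are constants $0\le\alpha<\gamma<\rho/2$ and $0<\mu\le L$ such that the following hold, with $\beta(t)=e^{\gamma t}$.

1. $\|A(t)\|\le\alpha$ and $|g(t)|\le L$, and $A$, $g$, $g'$ are $L$-Lipschitz.
2. $\ell$ is continuous, and twice differentiable in $x$. Its Hessian is $L$-Lipschitz in $(t,x)$ and satisfies $\mu I\preceq\nabla^2\ell\preceq LI$.
3. $|\ell(t,0)|\le L\beta(t)^2$ and $|\nabla\ell(t,0)|\le L\beta(t)$. For $t'\le t$,
$$|\nabla\ell(t,x)-\nabla\ell(t',x)|\le L(|x|+\beta(t))(t-t').$$

**Example 2.1** (Multi-product production control). Let $A=0$, let $g$ be constant, and let $\ell(t,x)=f(x-D(t))$. Here $D$ is a Lipschitz cumulative demand and $f$ is the cost of inventory and backlog. If the Hessian of $f$ is Lipschitz, bounded and uniformly positive definite, the assumptions hold for every $\rho>0$.

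Fix $\tau>0$. In sections 2, 4 and 5, $C$ denotes constants that depend only on $\tau,\rho,\alpha,\gamma,\mu,L$ and $B$. They can be computed by following the proofs. Let $\Phi(t',t)$ be the transition matrix of $A$, so that $\|\Phi(t',t)\|\le e^{\alpha(t'-t)}$ for $t'\ge t$.

**Lemma 2.2.** Problem $(P)$ has an optimal control $\lambda$ and a unique optimal trajectory $x^*$. There is a function $p$ with $|x^*|+|p|\le C\beta$ such that, almost everywhere,

$$p'=\nabla\ell(t,x^*)+(\rho I-A^{\mathsf T})p, \tag{2.1}$$

$$\lambda_i(t)>0\ \Longrightarrow\ i\text{ maximizes }\langle u_j,p(t)\rangle-g_j(t)\text{ over }j. \tag{2.2}$$

*Proof.* Every feasible trajectory is bounded by $C\beta$. The cost is therefore finite, convex and continuous on the set of controls, which is weakly compact in $L^2(e^{-\rho t}dt)$. So a minimum exists, and strong convexity makes its trajectory unique. Put

$$p(t)=-\int_t^\infty e^{-\rho(t'-t)}\Phi(t',t)^{\mathsf T}\nabla\ell(t',x^*(t'))\,dt'.$$

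Then (2.1) holds and $|p|\le C\beta$. Integration by parts shows that the derivative of the cost toward another control $\tilde\lambda$ is $\int e^{-\rho t}\langle g-B^{\mathsf T}p,\tilde\lambda-\lambda\rangle dt$. This is non-negative for every $\tilde\lambda$, which gives (2.2). □

## 3. A maximum principle

Let $e_1,\dots,e_m$ be unit vectors spanning $\mathbb R^n$. Choose $\kappa\ge1$ so that, for every subset $E'$ of these vectors, each $y\in\operatorname{span}E'$ can be written as $\sum_{e\in E'}a_ee$ with $\sum|a_e|\le\kappa|y|$. Taking the inner product with $y$ gives

$$|y|\le\kappa\max_{e\in E'}|\langle e,y\rangle|,\qquad y\in\operatorname{span}E'. \tag{3.1}$$

Let $P_iz=z-\langle e_i,z\rangle e_i$. For a word $\mathbf i=(i_1,\dots,i_k)$, possibly empty, put $z_0=z$ and $z_j=P_{i_j}z_{j-1}$, and define

$$P_{\mathbf i}z=z_k,\qquad \operatorname{len}(\mathbf i,z)=\sum_{j=1}^k|z_j-z_{j-1}|.$$

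The span of a word is the span of the vectors that it uses. The first lemma is known [7]. We include a proof to exhibit the constant.

**Lemma 3.1.** There is $K$, depending only on $n$ and $\kappa$, such that $\operatorname{len}(\mathbf i,z)\le K|z|$ for all $\mathbf i$ and $z$.

*Proof.* Put $c_d=(2\kappa^2)^{-d}$. We first show that if $\mathbf i$ has span $V$ of dimension $d$, and $z\in V$, then

$$\Theta:=|z|^2-|P_{\mathbf i}z|^2\ge c_d|z|^2 .$$

This is trivial for $d=0$. Otherwise let $\mathbf j$ be the longest initial segment of $\mathbf i$ whose span $V'$ has dimension $d-1$, and let $i$ be the next letter. Let $z'=P_{\mathbf j}z$, and let $y$ be the component of $z$ in $V'$.

The map $P_{\mathbf j}$ fixes $z-y$ and preserves $V'$, so $c_{d-1}|y|^2\le\Theta$ by induction. Each vector $e$ used in $\mathbf j$ satisfies $|\langle e,z'\rangle|\le|y|$, and also $\langle e_i,z'\rangle^2\le\Theta$. By (3.1), $|z'|^2\le\kappa^2\Theta/c_{d-1}$. Hence $|z|^2\le|z'|^2+\Theta\le\Theta/c_d$, as claimed.

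Now put $K_0=0$ and $K_d=2(K_{d-1}+1)/c_d$. We show that $\operatorname{len}(\mathbf i,z)\le K_d|z|$ when the span $V$ has dimension $d$. We may assume $z\in V$. Cut $\mathbf i$ into consecutive shortest blocks spanning $V$, followed by a remainder that does not span $V$. By induction, each block and the remainder has length at most $K_{d-1}+1$ times the norm of its starting point. Each block multiplies the norm by at most $1-c_d/2$. Summing the geometric series gives the claim, and we take $K=K_n$. □

Define $\Lambda(z)=\sup_{\mathbf i}\operatorname{len}(\mathbf i,z)$. This is a finite supremum of seminorms, and it is a norm because the $e_i$ span. It satisfies

$$\Lambda(z)\le K|z|,\qquad \Lambda(z)\ge\operatorname{len}(\mathbf i,z)+\Lambda(P_{\mathbf i}z). \tag{3.2}$$

Given bounded measurable functions $v_i\ge0$, consider the equation

$$G''=\sum_iv_i\langle e_i,G\rangle e_i,\qquad\text{and put}\quad M=\sum_iv_i|\langle e_i,G\rangle| . \tag{3.3}$$

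**Lemma 3.2.** Let $G\in W^{2,\infty}$ solve (3.3) on an open interval. Let $F$ be convex and Lipschitz on $\mathbb R^n$, and suppose that for some $\theta\ge0$,

$$F(z)-F(P_iz)\ge\theta|\langle e_i,z\rangle|\quad\text{for all }i,z.$$

Then $(F\circ G)''\ge\theta M$ in the sense of distributions.

*Proof.* A subgradient $y$ of $F$ at $z$ satisfies

$$\langle y,e_i\rangle\langle e_i,z\rangle\ge F(z)-F(P_iz)\ge\theta|\langle e_i,z\rangle|.$$

Take $z=G(t)$. The second difference quotient of $F\circ G$ at $t$, with step $s$, is at least

$$s^{-2}\langle y,\,G(t+s)+G(t-s)-2G(t)\rangle .$$

This expression is uniformly bounded. For almost every $t$ it tends to $\langle y,G''(t)\rangle\ge\theta M(t)$ as $s\to0$. Integrate against a non-negative test function and apply Fatou's lemma. □

Next fix $a<t_*<b$ and a unit vector $\xi$, and suppose that each $v_i$ is bounded below by a positive constant. Minimize the coercive quadratic functional

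$$\int_a^b\Big(|G'|^2+\sum_iv_i\langle e_i,G\rangle^2\Big)dt$$

over $G\in\xi1_{(t_*,b]}+H^1(a,b)$, where $G'$ means the derivative away from $t_*$. The minimizer solves (3.3) on both sides of $t_*$. Its derivative $G'$ is Lipschitz on all of $[a,b]$ and vanishes at $a$ and $b$. Its one-sided limits at $t_*$ satisfy $G_+-G_-=\xi$.

The following bounds on this Green's function do not depend on the $v_i$ or on the interval.

**Lemma 3.3.** Each of $\sup|G|$, $\int_a^b|G'|\,dt$ and $\int_a^b|t-t_*|M\,dt$ is at most $2(K+1)^2$.

*Proof.* We first show that $|G_+|\le K$. Suppose not. Choose $y$ to maximize $\langle y,G_+\rangle$ subject to $\Lambda(y)=1$, and call the maximum $R$. Then $R\ge|G_+|/K>1$. Define

$$F(z)=\sup_{\mathbf i}\langle P_{\mathbf i}y,z\rangle .$$

This function is convex and Lipschitz. Since $P_i$ is symmetric, $F(P_iz)\le F(z)$. By (3.2),

$$\begin{aligned}\langle P_{\mathbf i}y-y,z\rangle&\le R\Lambda(P_{\mathbf i}y)-R+|P_{\mathbf i}y-y|\,|z-G_+|\\&\le\operatorname{len}(\mathbf i,y)\big(|z-G_+|-R\big).\end{aligned} \tag{3.4}$$

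Thus $F(z)=\langle y,z\rangle$ on the open ball of radius $R$ about $G_+$, and this ball contains $G_-$.

By lemma 3.2 with $\theta=0$, the function $F\circ G$ is convex on each side of $t_*$. Its derivative tends to zero at $a$ and at $b$. Near $t_*$ the derivative equals $\langle y,G'\rangle$, which is continuous across $t_*$. So the derivative is non-decreasing on all of $(a,b)$, and hence identically zero. Consequently,

$$\sum_iv_i\langle e_i,y\rangle\langle e_i,G\rangle=\langle y,G''\rangle=0$$

almost everywhere near $t_*$.

However, (3.4) with $\mathbf i=(i)$ and $z=G_+$ gives $\langle e_i,y\rangle\langle e_i,G_+\rangle\ge R|\langle e_i,y\rangle|$. Just to the right of $t_*$, every term of the sum with $\langle e_i,y\rangle\neq0$ is therefore positive. There is such a term because the $e_i$ span. This contradiction gives $|G_+|\le K$, and so $|G_-|\le K+1$.

Now apply lemma 3.2 with $F=\Lambda$ and $\theta=1$. Since $G'(b)=0$, for almost every $t>t_*$ we have

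$$-(\Lambda\circ G)'(t)\ge\int_t^bM\ge|G'(t)| .$$

Integrating,

$$\int_{t_*}^b|G'|\,dt\le\int_{t_*}^b(t-t_*)M\,dt\le\Lambda(G_+)\le K^2 .$$

On the left of $t_*$, the corresponding bound is $K(K+1)$. The three estimates follow. □

**Theorem 3.4** (Maximum principle). Let $E=\{e_i\}$ be any finite family in $\mathbb R^n$, and let $0<\mu\le L$. There is a constant $C_E$, depending only on $E$, $\mu$ and $L$, with the following property.

Let $S$ be symmetric with $\mu I\preceq S\preceq LI$. Let $w,q$ be Lipschitz functions on $[a,b]$ such that

$$w'=\sum_im_ie_i,\qquad q'=Sw-\varphi,$$

where the $m_i\ge0$ are bounded and measurable. Then for all $t_*\in(a,b)$ and $\eta>0$,

$$|w(t_*)|\le C_E\Big(|w(a)|+|w(b)|+\|\varphi\|_\infty+\eta+\sum_i\int_{Z_i}m_i\,dt\Big),$$

where $Z_i=\{t:\langle e_i,q(t)\rangle<-\eta|t-t_*|\}$.

In particular, if $\langle e_i,q\rangle\ge0$ wherever $m_i>0$, the last two terms may be omitted.

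*Proof.* Discard zero vectors, and append the coordinate vectors with coefficients $m_i=0$. Replace $w,e_i$ by $S^{1/2}w,S^{1/2}e_i$, and replace $q,\varphi$ by $S^{-1/2}q,S^{-1/2}\varphi$. This preserves $\langle e_i,q\rangle$. It multiplies the constant $\kappa$ of the normalized vectors by at most $\sqrt{L/\mu}$. Normalizing the $e_i$ changes $m_i$ and $\eta$ by bounded factors. We may therefore assume that $S=I$ and that the $e_i$ are spanning unit vectors.

For $\varepsilon>0$, let $Y_i=Z_i\cup\{t:|t-t_*|<\varepsilon\}$. Define $v_i=\varepsilon$ on $Y_i$, and

$$v_i=\varepsilon+\frac{m_i}{\langle e_i,q\rangle+2\eta|t-t_*|}\quad\text{off }Y_i .$$

The denominator is at least $\eta\varepsilon$, so $v_i$ is bounded. Moreover,

$$m_i=m_i1_{Y_i}+(v_i-\varepsilon)\big(\langle e_i,q\rangle+2\eta|t-t_*|\big). \tag{3.5}$$

Choose a unit vector $\xi$ with $\langle\xi,w(t_*)\rangle=|w(t_*)|$, and let $G$ be the Green's function above. Integrating by parts and using $w=q'+\varphi$,

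$$\begin{aligned}|w(t_*)|={}&\langle G(b),w(b)\rangle-\langle G(a),w(a)\rangle\\&-\int\langle G',q'+\varphi\rangle\,dt-\sum_i\int m_i\langle e_i,G\rangle\,dt .\end{aligned}$$

Since $G'$ is continuous and vanishes at both ends, we also have

$$\int\langle G',q'\rangle\,dt+\sum_i\int v_i\langle e_i,G\rangle\langle e_i,q\rangle\,dt=0 .$$

Substitute (3.5) into the first identity and use the second. By lemma 3.3,

$$|w(t_*)|\le2(K+1)^2\Big(|w(a)|+|w(b)|+\|\varphi\|_\infty+2\eta+\sum_i\int_{Y_i}m_i\,dt\Big)+O(\varepsilon).$$

The last term is $O(\varepsilon)$ because the bound on $G$ does not depend on $\varepsilon$. Let $\varepsilon\to0$. □

## 4. Residual bounds and policy stability

A *trial solution* of $(P)$ is a triple $(\hat x,\hat\lambda,\hat p)$. Here $\hat\lambda$ is a control, $\hat x$ and $\hat p$ are locally absolutely continuous and bounded by a multiple of $\beta$, and $\hat x(0)=0$. Its residuals are

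$$r_1=\hat x'-A\hat x-B\hat\lambda,\qquad r_2=\hat p'-\nabla\ell(t,\hat x)-(\rho I-A^{\mathsf T})\hat p .$$

Its switching functions, and its defect in condition (2.2), are

$$s_{ij}=\langle u_i-u_j,\hat p\rangle-g_i+g_j,\qquad \zeta(t)=\max\{s_{ij}(t):1\le i,j\le J,\ \hat\lambda_j(t)>0\}.$$

Note that $\zeta\ge0$. Write $\|f\|_\rho^2=\int_0^\infty e^{-\rho t}|f|^2dt$.

**Theorem 4.1.** Suppose that a trial solution satisfies the following for some $\varepsilon>0$.

(i) $|r_1|+|r_2|\le\varepsilon$ almost everywhere on $[0,\tau+1]$.

(ii) $\|r_1\|_\rho^2+\|r_2\|_\rho^2+\int_0^\infty e^{-\rho t}\zeta\,dt\le\varepsilon^2$.

(iii) For each $t_*\in[0,\tau+1]$, the set $\{t\in[0,\tau+1]:\zeta(t)>\varepsilon|t-t_*|\}$ has measure at most $\varepsilon$.

Then $|\hat x-x^*|\le C\varepsilon$ on $[0,\tau]$.

*Proof.* We may assume $\varepsilon\le1$, since otherwise Gronwall's inequality gives the result. Put

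$$w=x^*-\hat x,\qquad q=p-\hat p,\qquad e_{ij}=u_i-u_j,\qquad m_{ij}=\lambda_i\hat\lambda_j .$$

Then $\sum m_{ij}=1$, and

$$w'=Aw+\sum_{i,j}m_{ij}e_{ij}-r_1,\qquad q'=Hw+(\rho I-A^{\mathsf T})q-r_2, \tag{4.1}$$

where $H(t)=\int_0^1\nabla^2\ell(t,\hat x+\theta w)\,d\theta$. By (2.2) and the definition of $\zeta$,

$$m_{ij}(t)>0\ \Longrightarrow\ \langle e_{ij},q(t)\rangle\ge-\zeta(t). \tag{4.2}$$

*(Mean square estimate.)* Since $q=O(\beta)$, solving for $q$ backward from infinity gives

$$e^{-\rho t/2}|q(t)|\le\int_t^\infty e^{-(\rho/2-\alpha)(t'-t)}e^{-\rho t'/2}\big(L|w|+|r_2|\big)dt' .$$

The Young and Cauchy–Schwarz inequalities yield

$$\|q\|_\rho+\sup_te^{-\rho t/2}|q(t)|\le C(\|w\|_\rho+\varepsilon). \tag{4.3}$$

By (4.1) and (4.2),

$$\big(e^{-\rho t}\langle q,w\rangle\big)'\ge e^{-\rho t}\big(\mu|w|^2-|r_2||w|-|r_1||q|-\zeta\big).$$

The differentiated function vanishes at $0$ and at infinity. Therefore

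$$\mu\|w\|_\rho^2\le\varepsilon\|w\|_\rho+\varepsilon\|q\|_\rho+\varepsilon^2.$$

Together with (4.3), this gives $\|w\|_\rho\le C\varepsilon$, and $|q|\le C\varepsilon$ on $[0,\tau+1]$.

*(Uniform estimate.)* On $[0,\tau+1]$ the functions $x^*$ and $\hat x$ are $C$-Lipschitz, and hence so is $H$. Let $0<d\le1/2$. In each interval $[kd,(k+1)d]\subseteq[0,\tau+1]$, choose a point at which $|w|\le C\varepsilon/\sqrt d$, taking the point $0$ when $k=0$. Consecutive points are at most $2d$ apart, and the last is at least $\tau$.

Let $a<b$ be consecutive points, and let $W=\max_{[a,b]}|w|$. Put

$$\tilde w(t)=w(t)-\int_a^t(Aw-r_1)\,dt' .$$

Then $|\tilde w-w|\le2d(\alpha W+\varepsilon)$ on $[a,b]$, and

$$\tilde w'=\sum m_{ij}e_{ij},\qquad q'=H(a)\tilde w-\varphi,\qquad \|\varphi\|_\infty\le C(dW+\varepsilon).$$

Apply theorem 3.4 with $S=H(a)$ and $\eta=\varepsilon$. By (4.2) and (iii), the sum of integrals in that theorem is at most $\varepsilon$. Hence

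$$W\le C_1dW+C\varepsilon/\sqrt d,$$

where $C_1$ does not depend on $d$. Take $d=\min\{1/2,1/(2C_1)\}$. □

**Corollary 4.2** (Policy stability). Replace $\ell$ by a function $\hat\ell$ which, with its gradient, is continuous. Suppose that $\hat\ell(t,0)=O(\beta^2)$ and that $|\nabla\hat\ell-\nabla\ell|\le\varepsilon$ everywhere. Then every optimal trajectory of the new problem is within $C\varepsilon$ of $x^*$ on $[0,\tau]$.

*Proof.* The derivation of (2.1) and (2.2) applies to $\hat\ell$. It provides a trial solution of $(P)$ with $r_1=0$, $\zeta=0$ and $|r_2|\le\varepsilon$. Apply theorem 4.1. □

## 5. A finite algorithm

Take a mesh $0=t_0<\dots<t_N=T$ with steps $h_k=t_{k+1}-t_k$. The Euler approximation to $(P)$ is the finite dimensional convex program

$$\min\sum_{k=0}^{N-1}h_k\Big[e^{-\rho t_k}\ell(t_k,x_k)+e^{-\rho t_{k+1}}\langle g(t_{k+1}),\lambda_k\rangle\Big] \tag{$P_N$}$$

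subject to

$$x_0=0,\qquad x_{k+1}=x_k+h_k\big(A(t_k)x_k+B\lambda_k\big),\qquad\lambda_k\in\Delta .$$

Its defect $\zeta$ can be of the order of the step size, which at first sight is too large for theorem 4.1(ii). The next lemma shows that large defects are far apart. The integral estimate is in the spirit of Veliov's analysis of piecewise constant controls [15].

**Lemma 5.1.** Let an interval $I$ be divided into finitely many closed cells of length at most $\bar h$. Let $s$ be Lipschitz on $I$ and suppose that, off a null set,

$$|s'|\le\Gamma,\qquad|s'(t)-s'(t')|\le\Gamma(|t-t'|+\bar h).$$

Call a cell *critical* if $s$ is non-positive at its right end and positive somewhere in it. Let $z=\max\{s,0\}$ on the critical cells, and $z=0$ elsewhere. Then:

(i) $\int_Iz\,dt\le\Gamma\bar h^2(4|I|+1)$.

(ii) For every $t_*$, the set $\{t\in I:z(t)>4\Gamma\bar h|t-t_*|\}$ has measure at most $6\bar h$.

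*Proof.* Suppose that $t$ and $t'$ lie in different critical cells. The function $s$ decreases somewhere in the earlier cell. It increases somewhere between the right end of that cell and the right end of the later one. So $s'$ takes both signs on the smallest interval containing the two cells, and $|s'|\le\Gamma(|t-t'|+3\bar h)$ there. Since $s\le0$ at the right end of the cell of $t$,

$$z(t)\le\Gamma\bar h(|t-t'|+3\bar h). \tag{5.1}$$

Consider a critical cell other than the last, and let $d$ be the distance from its left end to that of the next critical cell. Its length is at most $\min\{d,\bar h\}$, so by (5.1) it contributes at most $4\Gamma\bar h^2d$ to the integral. These distances sum to at most $|I|$. The last critical cell contributes at most $\Gamma\bar h^2$. This proves (i).

For (ii), discard the critical cells that meet $(t_*-\bar h,t_*+\bar h)$, and then the nearest remaining critical cell on each side. Their total length is at most $6\bar h$. A point $t$ of any other critical cell has $|t-t_*|\ge\bar h$. Also, some point $t'$ of a different critical cell has $|t-t'|\le|t-t_*|$. Now apply (5.1). □

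The mesh may become coarser with time. Put $\omega=(\rho-2\gamma)/4$.

**Theorem 5.2** (First order policy convergence). Let $h>0$ and $T\ge\tau+1$, and suppose that $h_k\le\min\{1,he^{\omega t_k}\}$ for all $k$. Let $\hat x$ be the piecewise linear interpolant of any optimal solution of $(P_N)$. Then

$$\max_{[0,\tau]}|\hat x-x^*|\le C_0\big(h+e^{-2\omega T}\big),$$

where $C_0$ depends only on $\tau,\rho,\alpha,\gamma,\mu,L$ and $B$.

*Proof.* Define $p_N=0$ and

$$p_k=-h_k\nabla\ell(t_k,x_k)+e^{-\rho h_k}\big(I+h_kA(t_k)^{\mathsf T}\big)p_{k+1}.$$

The gradient of the objective of $(P_N)$ with respect to $\lambda_k$ is

$$h_ke^{-\rho t_{k+1}}\big(g(t_{k+1})-B^{\mathsf T}p_{k+1}\big).$$

Hence $\lambda_k$ is supported on the maximizers of $\langle u_j,p_{k+1}\rangle-g_j(t_{k+1})$.

The state recursion gives $|x_k|\le C\beta(t_k)$. Since $\rho>\alpha+\gamma$, the adjoint recursion then gives

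$$|p_k|\le C\sum_{j\ge k}h_j\beta(t_j)e^{-(\rho-\alpha)(t_j-t_k)}\le C\beta(t_k).$$

On $[0,T]$, let $\hat p$ interpolate the $p_k$ linearly, and let $\hat\lambda=\lambda_k$ on the $k$-th cell. For $t>T$, put $\hat p=0$, use a mode that minimizes $g_j(t)$, and continue $\hat x$ by the differential equation. This defines a trial solution.

On the $k$-th cell, the recursions and the assumptions give

$$|\hat x'|+|\hat p'|\le C\beta,\qquad|r_1|+|r_2|\le Ch_k\beta\le Che^{\omega t}\beta .$$

For $t>T$ we have $r_1=0$, $\zeta=0$ and $|r_2|\le C\beta$. Since $\rho-2\gamma=4\omega$,

$$\|r_1\|_\rho^2+\|r_2\|_\rho^2\le C\big(h^2+e^{-4\omega T}\big).$$

It remains to estimate $\zeta$. On $[0,T]$, the function $\hat p'-r_2$ is locally Lipschitz with constant $C\beta$. Let $I$ be a union of consecutive cells with $|I|\le\tau+2$ and right end $t_I$, and let $\bar h\le he^{\omega t_I}$ be its largest step. Each $s_{ij}$ then satisfies the hypotheses of lemma 5.1 on $I$, with $\Gamma=C\beta(t_I)$. Let $z_{ij}$ be the corresponding function $z$. If $\hat\lambda_j>0$ on a cell, then $s_{ij}\le0$ at its right end. Therefore $\zeta\le\max_{i,j}z_{ij}$ almost everywhere.

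Divide $[0,T]$ into such intervals with lengths between $1$ and $2$, except that the last may be shorter. Part (i) of the lemma gives

$$\int_0^\infty e^{-\rho t}\zeta\,dt\le Ch^2\sum_{k=0}^\infty e^{-(\rho-\gamma-2\omega)k}\le Ch^2 .$$

Part (ii), applied to the union of the cells that meet $[0,\tau+1]$, gives hypothesis (iii) of theorem 4.1 for every $\varepsilon\ge Ch$. All three hypotheses thus hold with $\varepsilon=C(h+e^{-2\omega T})$. □

The mesh and the horizon can now be chosen before any problem is solved.

**Graded Mesh Algorithm**

1. Given $\tau>0$ and $0<\delta\le1$, set $h=\delta/(2C_0+1)$ and $t_0=0$.
2. Generate $t_{k+1}=t_k+\min\{1,he^{\omega t_k}\}$. Stop at the first $N$ with $t_N\ge\tau+1$ and $e^{-2\omega t_N}\le h$.
3. Find a feasible solution of $(P_N)$ whose cost is within $\frac12\mu h^3e^{-\rho(\tau+1)}$ of the minimum.
4. Return its piecewise linear interpolant.

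Step 3 is a smooth convex minimization over a product of simplices, to a positive tolerance. The conditional gradient method, for example, completes it in finitely many iterations and certifies the tolerance.

**Theorem 5.3.** The algorithm uses $N\le C/\delta$ stages, and its output is within $\delta$ of $x^*$ on $[0,\tau]$.

*Proof.* We have $t_N\le\tau+2+(2\omega)^{-1}\log(1/h)$, and so

$$N\le\sum_kh_k\big(1+h^{-1}e^{-\omega t_k}\big)\le t_N+\frac{e^\omega}{\omega h}\le\frac C\delta .$$

Let $(\tilde x_k)$ be the solution found in step 3, and let $(x_k)$ be an exact optimum. By strong convexity, their costs differ by at least

$$\frac\mu2\sum_{k<N}h_ke^{-\rho t_k}|\tilde x_k-x_k|^2.$$

Since $h_k\ge h$, it follows that $|\tilde x_k-x_k|\le h$ whenever $t_k<\tau+1$. By theorem 5.2, the total error on $[0,\tau]$ is at most $(2C_0+1)h=\delta$. □

## 6. An application to production control

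Consider a facility that makes $n$ products at a rate vector confined to a non-empty compact convex *capacity set* $U\subseteq\mathbb R^n$. A *demand* is any Lipschitz function $D:\mathbb R^+\to\mathbb R^n$. Let $x[D]$ be the unique solution of

$$\min\int_0^\infty\tfrac12e^{-\rho t}|x(t)-D(t)|^2dt,\qquad x(0)=0,\quad x'(t)\in U. \tag{6.1}$$

When $U$ is a polytope, this is an instance of example 2.1.

**Remark.** Shortages are priced here, whereas the single product model in [13] forbids them. With production rate at most $M$ and the constraint $x\ge D$, a distant demand $D(t_1)=Mt_1$ forces full production on all of $[0,t_1]$. Without more information about future demand, no finite forecast could then certify any other plan. Our results do not cover such state constraints.

**Theorem 6.1.** Fix $\rho>0$ and $\tau>0$. The following are equivalent.

(i) $U$ is a polytope.

(ii) There is a constant $C$ such that, for all demands $D$ and $\hat D$,
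$$\sup_{t\ge0}\big|x[D](t)-x[\hat D](t)\big|\le C\sup_{t\ge0}|D(t)-\hat D(t)| .$$

(iii) For every $L$ there is a constant $C$ with the following property. If $0<h\le1$, and two $L$-Lipschitz demands agree on a set that meets every closed interval of length $h$ in $\mathbb R^+$, then their optimal plans differ by at most $Ch$ on $[0,\tau]$.

When (i) holds, the constant in (ii) can be chosen to depend on $U$ alone.

If (iii) fails, no method can guarantee first order accuracy from arbitrary samples of demand at spacing $h$. To prove that it fails for every set other than a polytope, we use a point of $U$ at which the boundary is almost straight in one direction.

**Lemma 6.2.** Let $\nu,e$ be unit vectors and let $\theta,\sigma,r\in(0,1]$. Suppose that whenever $|p-\nu|\le r$, $u$ maximizes $\langle p,\cdot\rangle$ over $U$, and $|s|\le\sigma$, there is $\hat u\in U$ with

$$|u-\hat u-se|\le\theta|s| . \tag{6.2}$$

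Let $0<d\le\tau$, and put

$$h=2\theta\sigma d+2\rho\sigma d^2/r,\qquad L=\max_{u\in U}|u|+\rho\tau+3.$$

Then there are two $L$-Lipschitz demands that agree on a set meeting every closed interval of length $h$ in $\mathbb R^+$, and whose optimal plans differ at time $d$ by at least $(1-\theta)\sigma d/2$.

*Proof.* Define $f$ by $f(0)=f'(0)=0$, with $f''=\sigma$ on $(0,d)$, $f''=-\sigma$ on $(d,2d)$, and $f''=0$ thereafter. Then $0\le f\le\sigma d^2$ and $f'(d)=\sigma d$. Put

$$p(t)=\frac{\sigma d^2}{r}\,\nu+f(t)e .$$

A positive multiple of $p(t)$ lies within $r$ of $\nu$. Choose measurably a maximizer $u(t)$ of $\langle p(t),\cdot\rangle$ over $U$. Let $\hat u(t)$ be the point of $U$ nearest to $u(t)-f''(t)e$. Define

$$x(t)=\int_0^tu,\qquad\hat x(t)=\int_0^t\hat u,\qquad D=x-p'+\rho p,\qquad\hat D=\hat x .$$

Both demands are $(L-2)$-Lipschitz. The plan $\hat x$ has zero cost for $\hat D$, so $x[\hat D]=\hat x$. Also $x[D]=x$, because every feasible $y$ satisfies

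$$\int_0^\infty e^{-\rho t}\langle x-D,y-x\rangle\,dt=\int_0^\infty e^{-\rho t}\langle p,x'-y'\rangle\,dt\ge0 .$$

By (6.2), $|x-\hat x-f'e|\le\theta\sigma\min\{t,2d\}$. Since $p'=f'e$ and $|p|\le2\sigma d^2/r$, we obtain

$$\sup|D-\hat D|\le h,\qquad|x(d)-\hat x(d)|\ge(1-\theta)\sigma d .$$

Let $\chi$ be the piecewise linear function equal to $0$ on $h\mathbb Z$ and to $1$ on $h(\mathbb Z+\frac12)$. The demand $D_1=(1-\chi)D+\chi\hat D$ is $L$-Lipschitz. It agrees with $D$ on the first grid and with $\hat D$ on the second. By the triangle inequality, one of the pairs $(D,D_1)$ and $(D_1,\hat D)$ has the required property. □

*Proof of theorem 6.1.* (i) ⇒ (ii). Let $u_1,\dots,u_J$ be the vertices of $U$. First truncate (6.1) at a finite horizon $T$. Let $x,\hat x$ be optimal for $D,\hat D$, with mode weights $\lambda,\hat\lambda$. As in lemma 2.2, $\lambda(t)$ is supported on the vertices that maximize the inner product with

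$$p(t)=-\int_t^Te^{-\rho t'}(x-D)\,dt' ,$$

and similarly for $\hat\lambda$ and $\hat p$. Put $w=x-\hat x$, $q=p-\hat p$ and $\varphi=D-\hat D$. Use $s=(1-e^{-\rho t})/\rho$ as the time variable, and let $[0,b]$ be its range. Then

$$\frac{dq}{ds}=w-\varphi,\qquad\frac{dw}{ds}=\sum_{i,j}e^{\rho t}\lambda_i\hat\lambda_j(u_i-u_j),\qquad w(0)=0,\quad q(b)=0 .$$

Moreover, $\langle u_i-u_j,q\rangle\ge0$ wherever $\lambda_i\hat\lambda_j>0$.

Extend $w$ and $\varphi$ evenly about $b$, and extend $q$ oddly. The family $E=\{u_i-u_j\}$ is symmetric, so the extended functions satisfy a system of the same form on $[0,2b]$, with the same sign condition. Now $w$ vanishes at both ends, and theorem 3.4 gives $|w|\le C_E\sup|\varphi|$. The constant does not depend on $T$ or $\rho$.

Finally, extend the truncated optima feasibly and let $T\to\infty$. They are equicontinuous, and the tails of their costs tend to zero uniformly. So every accumulation point is optimal for (6.1). By uniqueness they converge on compact sets to $x[D]$ and $x[\hat D]$, as in [13]. This proves (ii) and the last assertion.

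(ii) ⇒ (iii). The two demands differ by at most $2Lh$.

(iii) ⇒ (i). Suppose that $U$ is not a polytope. Then it has infinitely many extreme points. The exposed points are dense among these by Straszewicz's theorem [12, theorem 18.6], so they too are infinite in number. Choose distinct exposed points $y_k\to y$, with $y_k\ne y$, such that $(y_k-y)/|y_k-y|$ converges to a unit vector $e$.

Fix $0<\theta<1$. Choose $l$ so that the unit vector along $y_l-y$ is within $\theta/2$ of $e$. Then choose $k$ so large that the unit vectors along $y_k-y$ and $y_l-y_k$ are both at distance less than $\theta$ from $e$. Let the unit vector $\nu$ expose $y_k$.

By compactness, the maximizers $u$ of $\langle p,\cdot\rangle$ over $U$ tend to $y_k$ as $p\to\nu$. So there are $r,\sigma\in(0,1]$ such that, for $|p-\nu|\le r$, the vectors $u-y$ and $y_l-u$ have length at least $\sigma$ and direction within $\theta$ of $e$. We obtain (6.2) by moving a distance $|s|$ from $u$, toward $y$ if $s\ge0$ and toward $y_l$ if $s<0$.

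The number $L$ in lemma 6.2 does not depend on $\theta$. Let $C$ be the corresponding constant in (iii). For all small $d$, the lemma gives

$$\tfrac12(1-\theta)\sigma d\le C\big(2\theta\sigma d+2\rho\sigma d^2/r\big).$$

Dividing by $\sigma d$ and letting $d\to0$, we get $1-\theta\le4C\theta$. This is false for small $\theta$. □

**Example 6.3** (A circular capacity set). Let $U$ be the unit disc, $\nu=(1,0)$, $e=(0,1)$ and $\sigma=r=\theta/4$. If $|p-\nu|\le r$, the maximizer $p/|p|$ makes an angle at most $\theta/2$ with $\nu$. The two chords from this point that subtend an angle $\theta/2$ have length greater than $\sigma$. Their directions are within $\theta$ of $\pm e$, so (6.2) holds.

For small $\theta$, take $d=\theta^2$ in lemma 6.2. Then $h=(\frac12+2\rho)\theta^4$, while the plans differ by at least $(1-\theta)\theta^3/8$. Thus samples at spacing $h$ can leave the optimal plan uncertain by a fixed multiple of $h^{3/4}$.

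For a polytope, theorem 5.3 reaches accuracy $\delta$ from $O(1/\delta)$ evaluations of demand, uniformly over demands with a given Lipschitz constant and $D(0)=0$. The usual adversary argument shows that this order cannot be improved.

**Proposition 6.4.** Suppose that $U$ contains $\bar u\pm e$, where $e\neq0$. Consider a deterministic method that evaluates $D$ at no more than $m$ points, chosen adaptively. For some demand with $D(0)=0$ and $D'\in U$, its uniform error on $[0,\tau]$ is at least $|e|\tau/(4(m+1))$.

*Proof.* Run the method on $D(t)=t\bar u$. Some open subinterval of $[0,\tau]$ of length $\tau/(m+1)$ contains no evaluation point. Add to $D$ a tent function supported there, with slopes $\pm e$. The method returns the same answer for both demands. Each demand is its own optimal plan, and the two differ at the midpoint by $|e|\tau/(2(m+1))$. □
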